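# The Trade-Off Between Throughput and Key-Block Regularity in Bitcoin-NG Mining Games with General Puzzles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. studied a version of Bitcoin-NG in which micro blocks fill most of each round and a short mining phase ends it, so that key blocks arrive at nearly regular intervals. They showed that pools gain by mining in advance on an early micro block. We ask whether another puzzle could make a regular, high-throughput schedule an equilibrium. We keep their rewards and allow any puzzle that pools solve independently and whose progress is lost on moving to a newer micro block. Let $\eta$ be the fraction of time whose micro blocks enter the chain, and let $v$ be the coefficient of variation of the key-block interval. For $N$ identical pools making one attempt each, every symmetric pure equilibrium satisfies $\eta\le K\frac{N}{N-1}v$, where $K=1.228\ldots$ comes from the Airy function. This constant is attained, and it remains sharp for such equilibria as $v\to0$ when pools may restart. For arbitrary pools that may restart and randomize, every equilibrium in which no pool wins with probability above $\beta$ satisfies $\eta\le4\beta+80v^{2/3}$. The exponent $2/3$ is optimal, even for identical pools.

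## I. Introduction

Bitcoin-NG [1] elects leaders with key blocks and records transactions in micro blocks. Each new key block points to one micro block of the outgoing leader, and all later micro blocks are discarded. Wang et al. [2] considered a schedule with a micro-block phase of length $T_b$ followed by a mining phase of mean length $T_m$. Their parameters, $T_b=8$ and $T_m=2$, put 80% of the time to use, while the key-block interval has a standard deviation of only 20% of its mean. They found that pools abandon this schedule through *advanced mining*: a pool gives up the fees of the last micro blocks in order to start earlier.

This finding concerns the hash puzzle, and it assumes that a pool stays on the micro block it has chosen. A designer could change the puzzle, for instance by adding a sequential delay or by splitting it into stages [3], [4]. A pool could also restart on a newer micro block. We therefore ask: *over all puzzles, how much throughput can survive advanced mining when key blocks are required to be regular?*

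To our knowledge, this question has not been studied. The incentive analyses of Bitcoin-NG in [5], [6] concern fee splitting and selfish mining under the hash puzzle. Work on mining gaps [7], [8] treats start times under operating costs, and Kim and Seo [9] recently characterized equilibria of that game, again for memoryless mining. Proposals for low-variance mining [10], [11] pool the partial solutions of the whole network, which places them outside our model.

The closest mathematical work is on price competition. With one attempt per pool, the mining game is the Perloff–Salop game [12], with start times as prices and solving times as taste shocks. Its symmetric first-order condition and the role of log-concavity [13] are classical, and the exponential case with unequal firms is solved in [14]. Gabaix et al. [15] determine how the price behaves for a fixed noise law as $N$ grows, and Drugov and Ryvkin [16] study worst-case noise in tournaments under an entropy bound. We optimize over the noise law subject to the variance of the *winning* time, and we allow restarts, which have no counterpart in these models.

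We make three contributions.

- First, for identical pools with one attempt each, we determine exactly which pairs $(v,\eta)$ with $0<v\le1-\eta$ arise in a symmetric pure equilibrium of some puzzle. The optimal puzzles are built from the Airy function. The resulting linear bound extends to pure equilibria of unequal pools when the hazard rate is nondecreasing and log-concave.
- Second, we show that restarts do not change the sharp constant as $v\to0$, provided that a fixed number of identical pools follow a common pure plan.
- Third, we bound every equilibrium of the game with restarts by $\eta\le4\beta+80v^{2/3}$, where $\beta$ is the largest winning probability. We construct equilibria showing that the exponent cannot be raised and that the term in $\beta$ cannot be removed.

Section II gives preliminaries on puzzles, and Section III defines the games. Section IV contains the analysis. Section V evaluates the bounds numerically, and Section VI concludes.

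## II. Mining Puzzle Preliminary

### A. Solving Times

We describe a puzzle by the law of its solving time. The hash puzzle has an exponential solving time, and a sequential delay adds a constant to it.

Write $\sigma(Y)$ for the standard deviation of a random variable $Y$. If $Y$ has density $f$ and survival function $S$, its hazard rate is $f/S$, and its *mean hazard* is
$$J(Y)=\int_{S>0}\frac{f(t)^2}{S(t)}\,dt .$$
Translation leaves $J$ unchanged, and $J(cY)=J(Y)/c$ for $c>0$.

### B. Airy Puzzles

We use the following standard facts [17]. The Airy function satisfies $\mathrm{Ai}''(t)=t\,\mathrm{Ai}(t)$ and is entire of order $3/2$. Its zeros $z_k$ are real and lie below $b_0=-1.01879\ldots$, the largest zero of $\mathrm{Ai}'$. The function $w=-\mathrm{Ai}'/\mathrm{Ai}$ has $w(b_0)=0$ and $w(t)\sim\sqrt t$ as $t\to\infty$. The differential equation and the Hadamard factorization give
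$$w'(t)=w(t)^2-t=\sum_k(t-z_k)^{-2}.\tag{1}$$
Hence $w$ is increasing and concave on $[b_0,\infty)$.

For $b\ge b_0$, let $Y_b\ge b$ have survival function $\mathrm{Ai}(t)^2/\mathrm{Ai}(b)^2$, and thus hazard rate $2w(t)$, for $t\ge b$. The antiderivatives of $\mathrm{Ai}^2$ and $3t\,\mathrm{Ai}^2$ are $t\,\mathrm{Ai}^2-\mathrm{Ai}'^2$ and $t^2\mathrm{Ai}^2-t\,\mathrm{Ai}'^2+\mathrm{Ai}\,\mathrm{Ai}'$. They give
$$\mathbb EY_b=w(b)^2,\qquad \mathbb EY_b^2=\tfrac13\big(b^2+2b\,w(b)^2+2w(b)\big).\tag{2}$$
Put $\mu_b=\mathbb EY_b-b$, $\rho_b=\sigma(Y_b)/\mu_b$, and
$$K=\frac{3\sqrt3}{4|b_0|^3}=1.228\ldots$$
Finally, let $j(\rho)$ be the infimum of $J(Y)\,\mathbb EY$ over all $Y\ge0$ with a density and with $\sigma(Y)/\mathbb EY=\rho$.

**Lemma 1.** *Let $Y$ have a density and finite variance.*

*(a) $J(Y)\sigma(Y)\ge1/K$, with equality for $Y_{b_0}$. If $Y\ge0$, then also $J(Y)\,\mathbb EY\ge1$.*

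*(b) For $0<\rho\le1$, the infimum $j(\rho)$ is attained as follows, and these cases cover $(0,1]$.*

| $\rho$ | $j(\rho)$ | minimizer |
|---|---|---|
| $\rho\le1/\sqrt3$ | $1/(K\rho)$ | $Y_{b_0}-b_0$ plus a constant delay |
| $\rho=\rho_b,\ b\ge b_0$ | $J(Y_b)\mu_b$ | $Y_b-b$ |
| $\rho=1$ | $1$ | exponential |

*Proof.* We use the familiar ground-state substitution for a linear potential. Let $w_b=w\mathbf 1_{[b,\infty)}$. Pointwise, $f^2/S\ge4w_bf-4w_b^2S$, with equality when $f=2w_bS$. Integration gives
$$J(Y)\ge4\,\mathbb E\,\Gamma(Y),\qquad \Gamma(y)=w_b(y)-\int_{-\infty}^yw_b^2 .$$
By (1), $\Gamma(y)=w(b)+(b^2-y^2)/2$ for $y\ge b$. For $y<b$ we have $\Gamma(y)=0$, which exceeds that expression when $b=b_0$. Therefore, if $Y\ge b$ or $b=b_0$,
$$J(Y)\ge4w(b)+2b^2-2\,\mathbb EY^2,\tag{3}$$
with equality for $Y=Y_b$.

For (a), translate and scale $Y$ to have mean $0$ and variance $b_0^2/3$. By (2), these are the moments of $Y_{b_0}$. Then (3) gives $J(Y)\ge4b_0^2/3$, which is the first claim. The second is the Cauchy–Schwarz inequality $\int f^2/S\cdot\int_0^\infty S\ge1$, with equality for the exponential law.

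In (b), the first and third cases follow from (a), since $\rho_{b_0}=1/\sqrt3$. In the second case, scale $Y$ to have mean $\mu_b$. Then $Y+b$ has the same first two moments as $Y_b$, so (3) gives $J(Y)\ge J(Y_b)$.

The hazard rate of $2w(b)(Y_b-b)$ is at least $1$ and tends pointwise to $1$ as $b\to\infty$. Hence $\rho_b\to1$, and by continuity $\rho_b$ takes every value in $[1/\sqrt3,1)$. ∎

## III. Bitcoin-NG Mining with General Puzzles

### A. Attempts and Plans

A round starts at time $0$, and the leader issues micro blocks continuously at a constant rate. There are $N\ge2$ pools. Pool $n$ has a solving-time law $F_n$ on $(0,\infty]$.

An *attempt* is an interval $[s,e]$ with $0\le s<e\le\infty$. The pool mines on the micro block issued at time $s$ and draws $X\sim F_n$. It succeeds at time $s+X$ if this time is finite and at most $e$. All draws are independent, so work cannot be carried from one attempt to another. The first success in the network ends the round, and ties are broken uniformly.

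We study two games.

- In the *one-attempt game*, each pool chooses a single attempt $[s,\infty)$, as in [2].
- In the *restart game*, each pool chooses a *plan*, which is a locally finite family of attempts with disjoint interiors. Pools may randomize independently over plans.

If $F_n$ is exponential, a plan may also contain closed intervals of *tracking*. During these the pool succeeds at its constant rate and always uses the newest micro block. This is ordinary Bitcoin-NG mining. A tracking interval can be cut anywhere, and the proofs treat it as a run of attempts of length zero.

### B. Incentives

Let $T$ be the length of the round, $W$ the winner, and $Q\le T$ the start time of the winning attempt. As in [2], pools maximize their expected reward in the round, mining is costless, and only the winner's reward is counted. Pool $n$ receives $R+c_nQ$ if it wins. Here $R\ge0$ is the mint, and the fee rate $c_n>0$ may be higher for the incumbent leader. After division by $c_n$, the reward is
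$$a_n+Q,\qquad a_n\ge0 .$$
Pools are *identical* if they have the same $F_n$ and the same $a_n=a$.

The model of [2] also requires $s\le T_b$. We drop this cap. The upper bounds in Theorems 1 and 2 use only deviations to earlier starts, so they also hold with it.

We consider Nash equilibria with $\mathbb ET^2<\infty$. We define the *throughput*, the *jitter*, and the largest winning probability by
$$\eta=\frac{\mathbb EQ}{\mathbb ET},\qquad v=\frac{\sigma(T)}{\mathbb ET},\qquad \beta=\max_n\Pr(W=n).$$
We write $\kappa=N/(N-1)$.

## IV. Game-Theoretical Analysis

### A. Identical-Pool Mining Game

We begin with the gain from starting $x$ time units before everyone else. The next lemma is the equilibrium condition of [12], [13], in a form whose first part needs no smoothness.

**Lemma 2.** *Let $X_1,\dots,X_N$ be i.i.d. real random variables with minimum $Y$, and let $P(x)=\Pr(X_1-x<\min_{m>1}X_m)$. For $\lambda>0$, consider the inequality*
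$$(1-x/\lambda)P(x)\le1/N.\tag{4}$$

*(a) If (4) holds for all small $x>0$, then $Y$ has a density and $\lambda\le\kappa/J(Y)$.*

*(b) If $X_1$ has a log-concave density and $\lambda=\kappa/J(Y)$, then (4) holds for all real $x$.*

*Proof.* Let $F$ be the distribution function of $X_1$, and let $G=1-F$. If $F$ has a density $f$, then
$$J(Y)=N^2\int f^2G^{N-2}.\tag{5}$$

(a) An atom of $F$ would give $P(0+)>1/N$, contradicting (4). So $F$ is continuous and $P(0)=1/N$. Inequality (4) becomes
$$\int\frac{G(t-x)^{N-1}-G(t)^{N-1}}{x}\,dF(t)\le\frac1{N(\lambda-x)} .$$
The integrand is nonnegative and tends to $(N-1)G^{N-2}F'$ for $dF$-almost every $t$. By de la Vallée Poussin's theorem [18, Ch. IV], $F'=+\infty$ almost everywhere with respect to the singular part of $dF$. Fatou's lemma therefore shows that this part vanishes and that $(N-1)\int f^2G^{N-2}\le1/(N\lambda)$. Now apply (5).

(b) Log-concavity is preserved by products, convolutions, and passage to distribution or survival functions [19]. Hence $X_1-\min_{m>1}X_m$ has a log-concave density. This density is continuous, being a convolution of square-integrable functions. So $P$ is log-concave and differentiable, and (5) gives $P'(0)/P(0)=1/\lambda$. Thus $P(x)\le e^{x/\lambda}/N$, and (4) follows from $(1-y)e^y\le1$. ∎

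**Theorem 1.** *In the one-attempt game with $N$ identical pools and any puzzle, every symmetric pure equilibrium satisfies*
$$\eta\le\kappa Kv\qquad\text{and}\qquad\eta\le\frac N{2N-1}.$$
*A pair $(v,\eta)$ with $\eta\ge0$ and $0<v\le1-\eta$ arises in such an equilibrium, for some puzzle and some $a\ge0$, if and only if*
$$\eta\le\frac{\kappa}{\kappa+j\big(v/(1-\eta)\big)}.\tag{6}$$
*In particular, both of the first two bounds are attained.*

*Proof.* Suppose that all pools start at $s$, so that $T=s+Y$ and $Q=s$. The bounds are trivial if $s=0$. Otherwise, a pool that starts at $s-x$ earns at least $(a+s-x)P(x)$, while its equilibrium payoff is $(a+s)/N$. Lemma 2(a) with $\lambda=a+s$ gives $s\le\kappa/J(Y)$. Hence
$$\frac\eta v=\frac s{\sigma(Y)}\le\frac\kappa{J(Y)\sigma(Y)},\qquad \frac\eta{1-\eta}=\frac s{\mathbb EY}\le\frac\kappa{J(Y)\,\mathbb EY}.$$
Also $\sigma(Y)/\mathbb EY=v/(1-\eta)$. Lemma 1(a) and the definition of $j$ give all three bounds.

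Conversely, suppose that (6) holds. Let $Y$ be the minimizer in Lemma 1(b) for $\rho=v/(1-\eta)$, with survival function $S$ and hazard rate $H$. Give each pool the survival function $S^{1/N}$. By (1), $H$ is nondecreasing and log-concave, so the density $HS^{1/N}/N$ is log-concave.

Set $s=\eta\,\mathbb EY/(1-\eta)$ and $a=\kappa/J(Y)-s$. Then $a\ge0$ by (6). Lemma 2(b) shows that starting at $s$ is an equilibrium, and its jitter and throughput are $v$ and $\eta$.

Equality in (6) gives $\eta=\kappa Kv$ when $\rho\le1/\sqrt3$, and $\eta=N/(2N-1)$ when $\rho=1$. ∎

Thus the hash puzzle maximizes throughput among these equilibria when jitter is unconstrained. When small jitter is required, a delay followed by the Airy puzzle is optimal.

### B. Unequal-Pool Mining Game

We next let pool $n$ have hazard rate $\gamma_nh$, where the shares $\gamma_n>0$ sum to one. This describes pools made of machines that work independently on copies of one puzzle.

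We assume that $h$ is finite, nondecreasing, log-concave, and not identically zero, with $h=0$ on the negative axis. The hash puzzle and the Airy puzzles qualify, with or without a delay. So does a sequence of $k$ equal exponential stages, for which $1/h(u)$ is a positive combination of $1,u^{-1},\dots,u^{1-k}$.

**Theorem 2.** *Under these assumptions, and for any $a_n\ge0$, every pure equilibrium of the one-attempt game satisfies*
$$\eta\le\frac{Kv}{1-\max_n\gamma_n}.$$

*Proof.* Let $n$ be a pool with the latest start time. We may assume that $s_n>0$. The hazard rate of $T$ is $H(t)=\sum_m\gamma_mh(t-s_m)$. Let $H_{-n}$ be this sum without pool $n$, and let
$$\pi(t)=\Pr(W=n\mid T=t)=\gamma_nh(t-s_n)/H(t),$$
with $\pi=0$ where the numerator vanishes.

Let $P_n(x)$ be the winning probability of pool $n$ when it starts at $s_n-x$. Equilibrium requires $(a_n+s_n-x)P_n(x)\le(a_n+s_n)P_n(0)$. Letting $x\downarrow0$ and using Fatou's lemma, we obtain
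$$(a_n+s_n)\,\mathbb E[H_{-n}(T)\pi(T)]\le\mathbb E\pi(T).$$

Since $h$ is nondecreasing and $s_m\le s_n$, we have $H_{-n}\ge(1-\gamma_n)H$. Since $h$ is log-concave, each ratio $h(t-s_m)/h(t-s_n)$ is nonincreasing where it is defined. So $\pi$ is nondecreasing, as is $H$. Chebyshev's association inequality gives $\mathbb E[H(T)\pi(T)]\ge J(T)\,\mathbb E\pi(T)$. As $\mathbb E\pi(T)>0$, Lemma 1(a) yields
$$Q\le s_n\le\frac1{(1-\gamma_n)J(T)}\le\frac{K\sigma(T)}{1-\gamma_n}.\qquad∎$$

### C. Mining Game with Restarts

Restarts can change the outcome completely. With the hash puzzle they are free, and tracking gives $Q=T$. For identical pools with a common plan, however, they do not help when the jitter is small.

**Theorem 3.** *Fix $N$. Over all puzzles, all $a\ge0$, and all equilibria of the restart game in which $N$ identical pools use the same pure plan,*
$$\lim_{v_0\downarrow0}\ \sup\{\eta/v:\ 0<v<v_0\}=\kappa K .$$

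*Proof of the upper bound.* Suppose that a sequence of such equilibria has $v\to0$ and $\eta/v\ge\lambda'>\lambda>\kappa K$. Scale time so that $\mathbb ET=1$. Each pool earns $(a+\eta)/N\le(a+1)/2$.

Consider any plan that is confined to an interval of length $0.1$, and let $y$ be its success probability. Moved to $[0.8,0.9]$, it earns at least $0.8(a+1)(1-100v^2)y$, by Chebyshev's inequality. Hence $y\le2/3$ once $v$ is small.

Let $r$ be the first start time in the common plan with $r\ge0.95$, or $r=\infty$ if there is none. Given $T>r$, all pools fail throughout $[r,r+0.1]$ with probability at least $3^{-N}$. Therefore
$$\Pr(T>r)\le3^N\Pr(T>1.05)=O(v^2).$$
Also $\Pr(T<0.95)=O(v^2)$. Outside these two events, the round is won by the unique attempt $[s,e]$ with $s<0.95\le e$.

For any event $B$ we have $\mathbb E[T;B]\le\Pr(B)+v\sqrt{\Pr(B)}$. It follows that $\eta\le s+O(v^2)$, and so $s\ge\lambda v$ eventually.

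Let $t_n$ be the time at which pool $n$ would first succeed if it were never interrupted. Then $\Pr(t_n>t)=\Pr(T>t)^{1/N}$. In particular, $t_n$ comes from $[s,e]$ with probability $1-o(1)$. Along a subsequence, $(T-1)/v$ converges in law to some $Y$ with $\sigma(Y)\le1$. The variables $(t_n-1)/v$ then converge jointly to i.i.d. variables $X_n$ whose minimum has the law of $Y$. Define $P$ from these as in Lemma 2.

Fix $x\in(0,\lambda)$, and let one pool play only $[s-xv,e-xv]$. By the portmanteau theorem, it wins with probability at least $P(x)-o(1)$. Its reward is at least $(1-x/\lambda)(a+s)$, whereas its equilibrium payoff is at most $(1+o(1))(a+s)/N$. So (4) holds. Lemmas 2(a) and 1(a) give $\lambda\le\kappa K\sigma(Y)\le\kappa K$, a contradiction.

*Proof of the lower bound.* Let $X$ be a solving time such that the minimum of $N$ copies has the law of $Y_{b_0}-b_0$. Let $X^M$ be $X$ conditioned on $X\le M$, and let $Y^M$ be the minimum of $N$ copies of $X^M$. The density of $X^M$ is log-concave. Take $a=0$, $s=\kappa/J(Y^M)$, and the puzzle $D+X^M$ with $D>s+M$.

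By Lemma 2(b), playing $[s,\infty)$ is an equilibrium of the one-attempt game. Whatever one pool does, the others end the round before time $2D$. A useful attempt must therefore start before $D$ and last at least $D$. A plan contains at most one such attempt, and extending it indefinitely does no harm. So we also have an equilibrium of the restart game.

Here $\eta/v=\kappa/(J(Y^M)\sigma(Y^M))$, and $v\to0$ as $D\to\infty$. As $M\to\infty$, dominated convergence in (5) and in the moments gives $J(Y^M)\sigma(Y^M)\to1/K$. ∎

### D. Arbitrary Equilibria

We now drop all assumptions of symmetry and purity.

**Theorem 4.** *For any $N$, any laws $F_n$, and any $a_n\ge0$, every equilibrium of the restart game, pure or mixed, satisfies*
$$\eta\le4\beta+80\,v^{2/3}.$$

The proof splits winning attempts by their start time. If attempts that start early won too often, a pool would gain by shifting one forward. If attempts that start late won too often, they would be short enough to be worth repeating earlier in the round.

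*Proof.* Scale time so that $\mathbb ET=1$. We use only that $v$ is a positive upper bound on $\sigma(T)$, so the case $v=0$ follows by a limit. Put $L=v^{2/3}$. Since $\eta\le1$, we may assume that $\beta\le1/4$ and $L\le1/80$.

Implement ties by giving each pool an independent uniform label and ordering successes by the pair (time, label). Let $\tau$ be the winner's pair. Almost every plan $z$ drawn by pool $n$ earns its equilibrium payoff $u_n$, and no plan earns more. We write $\Pr_z$ for probability given this plan.

*Step 1: early starts.* We claim that for $0<q\le3/4$,
$$\Pr(q\le Q\le3/4)\le\beta+11\delta,\qquad\delta=(v/q)^{2/3}.\tag{7}$$
We may assume that $\delta<1/11$. Let $\ell=q\delta$, and define
$$A=\{q\le Q\le3/4,\ |T-1|<\ell\},\qquad p=\Pr(A).$$
By Chebyshev's inequality, $\Pr(q\le Q\le3/4)\le p+\delta$.

A plan $z$ of pool $n$ can produce $A$ only through an attempt $[s,e]$ with $q\le s\le3/4<e$, and it has at most one of these. Consider the deviation that deletes all earlier attempts, moves this one to $[s-2\ell,e-2\ell]$, and keeps the later ones. We compare the two plans using the same draws.

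- A win through a deleted attempt has $T\le3/4$. Losing it costs at most $a_n+s$.
- A win through $[s,e]$ remains a win, with its reward lowered by $2\ell$.
- A win through a later attempt is unchanged.

Let $B$ be the event that, under $z$, the pool's first success comes from $[s,e]$ at a time in $(1-\ell,1+\ell)$, but another pool wins the round after time $1-\ell$. On $B$ the deviation turns a loss into a win. Equilibrium thus requires
$$(a_n+s-2\ell)\Pr\nolimits_z(B)\le2\ell\Pr\nolimits_z(W=n,\ q\le Q\le\tfrac34)+(a_n+s)\Pr\nolimits_z(W=n,\ T\le\tfrac34).$$
Divide by $a_n+s\ge q$ and use $2\delta\le1/2$ to obtain
$$\tfrac12\Pr\nolimits_z(B)\le2\delta\Pr\nolimits_z(W=n,\ q\le Q\le\tfrac34)+\Pr\nolimits_z(W=n,\ T\le\tfrac34).\tag{8}$$

Let primes denote an independent copy of the whole round. The first success among the pools other than $n$ is independent of pool $n$. Its law is unchanged if it is taken from the copy, where it equals $\tau'$ on $\{W'\ne n\}$. Hence
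$$\Pr\nolimits_z(B)\ge\Pr\nolimits_z(A,\ W=n,\ A',\ W'\ne n,\ \tau'<\tau).$$
The right side is zero for plans without such an attempt. Averaged over $z$ and summed over $n$, it equals, by symmetry between the two copies,
$$\tfrac12\Big(p^2-\sum_n\Pr(A,W=n)^2\Big)\ge\tfrac12p(p-\beta).$$

Moreover, $\Pr(T\le3/4)\le16v^2=16q^2\delta^3\le\delta^2$. So (8) gives
$$\tfrac14p(p-\beta)\le2\delta(p+\delta)+\delta^2,\qquad\text{that is,}\qquad p(p-\beta-8\delta)\le12\delta^2 .$$
This forces $p\le\beta+10\delta$ and proves (7). Integrating (7) over $q$, we get
$$\mathbb E[Q;\,Q\le3/4]\le\tfrac34\beta+33(3/4)^{1/3}L\le\tfrac34\beta+30L.\tag{9}$$

*Step 2: payoff estimates.* Let $y_n=\mathbb E[\max(1,T);\,W=n]$. Then
$$u_n\le(a_n+1)y_n,\qquad y_n\le\beta+v\le0.252,\qquad\sum_ny_n\le1+v\le1.002 .$$
Suppose that a pool's first success occurs by time $3/4$, in an attempt started no earlier than $1/2-L$. The pool then wins with probability at least $1-16v^2$. Such a success is therefore worth at least $0.48(a_n+1)$.

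*Step 3: intermediate starts.* Let $C=\{3/4<Q<1-L,\ |T-1|\le L\}$. A plan $z$ can produce $C$ only through an attempt $[s,e]$ with $3/4<s<1-L\le e$, and it has at most one of these. Put
$$\phi=F_n(1+L-s)\ge\Pr\nolimits_z(C,W=n),\qquad m=\Pr\nolimits_z(W=n,\ T<1-L).$$

Replace all attempts before $[s,e]$ by the single attempt $[s-1/4-L,\ 3/4]$, which succeeds with probability $\phi$. The deleted attempts contributed at most $(a_n+1)m$ to $u_n$. If the new attempt fails, the remaining ones earn at least what they contributed before. By Step 2,
$$u_n\ge0.48(a_n+1)\phi+(1-\phi)\big(u_n-(a_n+1)m\big).$$
Hence $(0.48-y_n)\phi\le m$, so $\phi\le5m$. Averaging and summing, we obtain
$$\Pr(C)\le5\Pr(T<1-L)\le5v^2/L^2=5L.\tag{10}$$

*Step 4: late starts.* Let $C^*=\{Q\ge1-L,\ T\le1+L\}$. Take the attempts of $z$ that start in $[1-L,1+L]$, and cut them off at $1+L$. Let $\phi$ now be the success probability of this piece when it is run alone. Then $\Pr_z(C^*,W=n)\le\phi$.

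The pool could instead run $k=\lfloor1/(8L)\rfloor\ge1/(9L)$ consecutive copies of the piece within $[1/2,3/4]$. By Step 2,
$$1-e^{-k\phi}\le1-(1-\phi)^k\le y_n/0.48\le0.525 .$$
Since $-\ln(1-x)\le1.5x$ on $[0,0.525]$, we get $k\phi\le3.125\,y_n$. Averaging and summing gives
$$\Pr(C^*)\le3.125\cdot1.002\cdot9L\le29L.\tag{11}$$

*Step 5: summation.* Every remaining outcome has $|T-1|>L$, and
$$\mathbb E[T;\,|T-1|>L]\le v^2/L^2+v^2/L=L+L^2 .$$
On $C\cup C^*$ we have $Q\le1+L$. With (9)–(11), this yields
$$\eta\le\tfrac34\beta+30L+34L(1+L)+L+L^2\le4\beta+80L.\qquad∎$$

### E. Tightness of the General Bound

The change from $v$ to $v^{2/3}$ is necessary. In the following equilibrium, most rounds end at one fixed time, while some pools compete for a short window just before it. Their randomization is the price-dispersion equilibrium of Butters [20] and Varian [21].

**Theorem 5.** *For every sufficiently large integer $k$, there is a restart game with identical pools that has an equilibrium with*
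$$\eta=\frac{1+o(1)}{3k},\qquad\beta\le k^{-2},\qquad\eta\ge\tfrac12v^{2/3}.$$
*Hence no bound $\eta\le c(\beta+v^\theta)$ with constants $c$ and $\theta>2/3$ holds for all equilibria.*

*Proof.* Let $\phi=k^{-5}$, $\zeta=1-\phi$, $M=k^2$, $M'=k^4$, and $N=M+M'$. The solving time is $2/3$ with probability $\phi$ and $1$ otherwise. Put $B_m=1-\zeta^m+\zeta^N$, and define $a$ by
$$(a+\tfrac13)M\phi\,\zeta^{N-2}=aB_M.\tag{12}$$
Since $N\phi\to0$, we have $\zeta^N\to1$, $B_M\to1$, and $a\sim k^{-3}/3$.

Let $M$ *prompt* pools play $[0,\infty)$. Let $M'$ *patient* pools play $[s,\infty)$, where $s$ has the continuous distribution function $G$ on $[s_0,1/3]$ given by
$$(a+s)(1-\phi G(s))^{M'-1}=(a+\tfrac13)\zeta^{M'-1}.$$
The lower endpoint satisfies $1/3-s_0=(a+\frac13)(1-\zeta^{M'-1})\le(a+\frac13)/k$. In particular, $s_0>0$.

Whatever one pool does, another prompt pool ends the round by time $1$. A useful attempt therefore starts in $[0,1/3]$ and lasts at least $2/3$. A plan contains at most one such attempt, and extending it does no harm. It suffices to compare single start times in $[0,1/3]$.

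A patient pool that starts at $s>0$ earns at most
$$(a+s)\phi\,\zeta^M(1-\phi G(s))^{M'-1}\le U:=(a+\tfrac13)\phi\,\zeta^{N-1},$$
and it earns exactly $U$ on $[s_0,1/3)$. A prompt pool that deviates to $s>0$ earns at most
$$(a+s)\phi\,\zeta^{M-1}(1-\phi G(s))^{M'}\le U/\zeta .$$
If $m$ pools start at $0$ and the rest use $G$, each of those $m$ pools earns $aB_m/m$. So the profile is an equilibrium provided that
$$\frac{aB_{M+1}}{M+1}\le U\le\frac{\zeta aB_M}{M}.$$
The right inequality is an equality by (12). Since $B_{M+1}\le B_M+\phi$, the left one follows from $M\phi\le B_M(1-(M+1)\phi)$, which holds for large $k$.

A patient pool wins with total probability $\zeta^M(1-\zeta^{M'})\sim1/k$, and then $Q=1/3-o(1)$. Otherwise $Q=0$. As $\mathbb ET\to1$, we get $\eta\sim1/(3k)$. Also $\beta\le\max(1/M,\phi)=k^{-2}$. Finally,
$$\mathbb E(T-1)^2\le\frac{M\phi}9+M'\phi\,(\tfrac13-s_0)^2\le\frac{2/9+o(1)}{k^3}.$$
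Since $\frac13(9/2)^{1/3}>\frac12$, the theorem follows. ∎

The term in $\beta$ is needed as well. Fix $\beta\in(0,1)$ and set every $a_n=1$. Let one pool solve in time $2/3$ with probability $\beta$, and never otherwise. Let $m\ge1/\beta$ further pools have solving times uniform on $[1,1+\varepsilon]$, where $\varepsilon<1/3$. The first pool starts at $1/3$, and the others start at $0$.

No second attempt fits into the round, and the first pool gains nothing by starting earlier. A delay of $x\le\varepsilon$ multiplies a pool's winning probability by $(1-x/\varepsilon)^m$ and its reward by at most $1+x$, while a longer delay earns nothing. So this is an equilibrium. As $\varepsilon\to0$, it has $v\to0$ and $\eta\to\beta/3$.

## V. Numerical Computations

The default schedule of [2] has $(v,\eta)=(0.2,0.8)$. Table I evaluates the formulas of Theorem 1 at this jitter. It also lists the best throughput of a delay followed by the hash puzzle. For that puzzle $J(Y)\sigma(Y)=1$, so Lemma 2 gives $\eta=\kappa v$.

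**Table I.** Symmetric pure equilibria of the one-attempt game with identical pools.

| | $N=2$ | $N=3$ | $N=10$ | $N\to\infty$ |
|---|---|---|---|---|
| Best $\eta$ at $v=0.2$, delay and hash puzzle | 0.400 | 0.300 | 0.222 | 0.200 |
| Best $\eta$ at $v=0.2$, any puzzle | 0.491 | 0.369 | 0.273 | 0.246 |
| $\eta=\kappa Kv$ is attained for $v$ up to | 0.239 | 0.280 | 0.323 | 0.338 |
| Best $\eta$ at any jitter | 0.667 | 0.600 | 0.526 | 0.500 |

At this jitter, the best puzzle improves on the simple delay by only 23%, and it stays far below the intended throughput. For unequal pools under the assumptions of Theorem 2, the point $(0.2,0.8)$ can be a pure equilibrium outcome only if some pool has a share of at least $1-K/4>0.69$.

## VI. Conclusion

We have studied advanced mining for all puzzles that pools solve independently and that are bound to the micro block being mined. In symmetric pure equilibria of identical pools with one attempt, throughput is at most $K\frac N{N-1}$ times the jitter. This constant is sharp, and it remains so with restarts as the jitter vanishes. In arbitrary equilibria with restarts, throughput is at most $4\beta+80v^{2/3}$, and the exponent is optimal. The constants in this last bound are not optimized, and it is informative only for very small jitter. Finding the best constants remains open.

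Under the rewards of [2], changing the solving-time law therefore cannot combine near-constant key-block intervals, high throughput, and pools that each win rarely. A design that wants all three must leave this model. It could, for example, bind a delay to the previous key block, so that work is not lost when a new micro block arrives.
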